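# A SHORT PROOF OF THE CONVEX RELAXATION PRINCIPLE FOR ONE-HOMOGENEOUS GRADIENT ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar energy on $BV$ made of an anisotropic total variation, a relaxed Dirichlet term, a bounded source and a lower semicontinuous superlinear potential $g$. Bouchitté and Phan showed that replacing $g$ by its convex envelope $g^{**}$ leaves the minimum unchanged, and that minimizers avoid the set $Z=\{g^{**}<g\}$, provided the boundary datum avoids $Z$. We prove this by comparing a solution $u$ of the convex problem with the two competitors $u\pm\frac12\operatorname{dist}(u,\mathbb R\setminus Z)$. The proof uses no dual problem, no level sets and no coarea formula. It dispenses with two of the original hypotheses, and it shows that in this setting uniqueness for the non convex problem is equivalent to uniqueness for the convex one.

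**Keywords:** convex relaxation, exclusion principle, total variation, free boundaries

**Mathematics Subject Classification:** 49J45, 26B30

**Contents**

1. Introduction
2. Exclusion principle and main results
3. Proof of the exclusion principle

Appendix A. Existence of solutions

## 1. Introduction

This note deals with the relaxed form in $BV(\Omega)$ of the problem
$$
\inf\Big\{\int_\Omega \big(h(\nabla u)+g(u)-fu\big)\,dx\ :\ u=u_0\ \text{on }\Gamma\Big\},
$$
where $\Gamma\subset\partial\Omega$, the integrand $h$ is convex and coercive, and the potential $g$ is lower semicontinuous and superlinear. Since $g$ may jump or take the value $+\infty$, free boundary and multiphase problems are included. The main theorem of Bouchitté and Phan [3, Theorem 2.4] says that $g$ can be replaced by $g^{**}$ under two structural conditions:

- a) $h$ is positively one-homogeneous;
- b) on $\Gamma$, the datum $u_0$ takes no value in $Z=\{g^{**}<g\}$.

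Their proof adapts the duality theory of [2]. The problem is lifted to dimension $N+1$, a no-gap theorem is established there, and the dual fields are averaged across each component of $Z$. As recalled in [3], Visintin [9] had obtained an exclusion principle for two-phase models with a mass constraint, by rearrangements and for energies obeying a coarea formula. In the two-phase case the shortest known argument is thresholding: by the coarea formula, almost every level set of a solution of the convex problem is optimal. See [7], [6, Theorem 2.2] and [4, Section 2]. To carry thresholding over to the present setting, one needs an anisotropic coarea formula that includes the boundary term. One must then choose a level in each of the possibly infinitely many components of $Z$, and control the variation and the trace of the resulting discontinuous function of $u$.

None of these steps is needed. Put $d=\frac12\operatorname{dist}(\cdot,\mathbb R\setminus Z)$. The gradients of $u+d(u)$ and $u-d(u)$ are nonnegative multiples of that of $u$, and $g^{**}$ is affine between these two values. Hence, if $u$ solves the convex problem, so do $u\pm d(u)$. A solution with the largest integral must therefore satisfy $d(u)=0$, and so it solves the non convex problem. Only Lipschitz functions of $u$ occur, and all components of $Z$ are treated at once.

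Both ingredients have a history. Splitting $u$ into two monotone functions of itself is the usual first step in finding the extreme points of the total variation ball, a subject that goes back to Fleming [8]. In [5, Theorem 4.7], for instance, $u$ is cut at one level and the coarea formula is applied. Selecting a relaxed minimizer with extremal integral is the integro-extremization method, used by Zagatti [10] for problems that are non convex in the gradient. Our contribution is to combine the two through the function $d$.

Section 2 states the exclusion principle and derives the relaxation theorem from it, including the uniqueness statement conjectured in [3, Remark 2.5]. Section 3 proves the principle. The argument relies on the direct method, which [3] also uses and treats as classical. Since $\Gamma$ is only a Borel set, we verify it in the Appendix. The three textbook facts (B1)–(B3) on $BV$ that we use are listed there.

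## 2. Exclusion principle and main results

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain with outer unit normal $\nu$, the set $\Gamma\subset\partial\Omega$ is Borel, and $u_0\in L^1(\partial\Omega)$. On $\partial\Omega$, "a.e." refers to $\mathcal H^{N-1}$. We assume:

**(H1)** $h:\mathbb R^N\to\mathbb R$ is convex and positively one-homogeneous, and $C_1|z|\le h(z)\le C_2|z|$ with $C_1>0$.

**(H2)** $g:\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous, $\operatorname{dom}g:=\{g<+\infty\}$ is non empty, and $g(t)/|t|\to+\infty$ as $|t|\to\infty$.

**(H3)** $f\in L^\infty(\Omega)$.

For a vector measure $\mu$ we write $\int_U h(\mu):=\int_U h\big(\frac{d\mu}{d|\mu|}\big)\,d|\mu|$. For $u\in BV(\Omega)$ and $w\in L^1(\partial\Omega)$ we set
$$
E(u,w):=\int_\Omega h(Du)+\int_\Gamma h\big((w-u)\nu\big)\,d\mathcal H^{N-1},
$$
where $u$ also denotes its trace. The problem under study is
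$$
(\mathcal P_g)\qquad \inf_{u\in BV(\Omega)}F_g(u),\qquad F_g(u):=E(u,u_0)+\int_\Omega\big(g(u)-fu\big)\,dx .
$$

By (H2), for every $M\ge 0$ there is a constant $A_M$ such that
$$
g(t)\ge M|t|-A_M\qquad\text{for all }t\in\mathbb R. \tag{2.1}
$$
The envelope $g^{**}$ is the supremum of the affine minorants of $g$. It inherits (2.1), so it also satisfies (H2).

The direct method gives the following (see the Appendix).

**Lemma 2.1.** *Under (H1)–(H3), $\inf(\mathcal P_g)$ is finite and $\operatorname{Argmin}(\mathcal P_g)$ is a non empty compact subset of $L^1(\Omega)$.*

In particular, $\int_\Omega u\,dx$ attains its largest and its smallest value on the set of solutions. We call a solution *extremal* if it realizes one of these two values.

**Theorem 2.2 (exclusion principle).** *Assume (H1)–(H3), and let $\gamma\le g$ be a second potential satisfying (H2). Suppose that $Z:=\{\gamma<g\}$ is open, that $\gamma$ is affine on each connected component of $Z$, and that $u_0\notin Z$ a.e. on $\Gamma$. Then:*

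*(a) every extremal solution of $(\mathcal P_\gamma)$ solves $(\mathcal P_g)$, and $\min(\mathcal P_g)=\min(\mathcal P_\gamma)$;*

*(b) $u$ solves $(\mathcal P_g)$ if and only if $u$ solves $(\mathcal P_\gamma)$ and $u\notin Z$ a.e. in $\Omega$.*

The proof is given in Section 3. If $g$ lies strictly above its chord on a bounded interval $(a,b)$, we may take for $\gamma$ that chord on $(a,b)$ and $g$ elsewhere. This gives [3, Theorem 2.2]. The next lemma, a known property of convex envelopes (compare [3, Lemma 2.3]), allows the choice $\gamma=g^{**}$.

**Lemma 2.3.** *Under (H2), the set $\{g^{**}<g\}$ is open and $g^{**}$ is affine on each of its connected components.*

We can now state the relaxation theorem.

**Theorem 2.4.** *Assume (H1)–(H3), let $Z:=\{g^{**}<g\}$, and suppose that $u_0\notin Z$ a.e. on $\Gamma$. Then:*

*i) $\min(\mathcal P_g)=\min(\mathcal P_{g^{**}})$.*

*ii) Every solution $u$ of $(\mathcal P_g)$ satisfies $u\notin Z$ a.e. in $\Omega$ and solves $(\mathcal P_{g^{**}})$.*

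*iii) If $\operatorname{dom}g\setminus Z=\{t_1<\dots<t_k\}$, every solution of $(\mathcal P_g)$ has the form $\sum_{i=1}^k t_i\mathbf 1_{\Omega_i}$ for a Borel partition $\{\Omega_i\}$ of $\Omega$.*

*iv) $(\mathcal P_g)$ has a unique solution if and only if $(\mathcal P_{g^{**}})$ has a unique solution.*

*Proof of Theorem 2.4.* By Lemma 2.3, Theorem 2.2 applies with $\gamma=g^{**}$. This gives i) and ii). A solution of $(\mathcal P_g)$ has finite energy, so it takes its values in $\operatorname{dom}g$ a.e., and iii) follows from ii).

For iv), suppose that $(\mathcal P_g)$ has the single solution $\bar u$. By (a), every extremal solution of $(\mathcal P_{g^{**}})$ equals $\bar u$. The largest and smallest integrals therefore coincide, so every solution of $(\mathcal P_{g^{**}})$ is extremal and equals $\bar u$. The converse follows from ii) and Lemma 2.1. $\square$

**Remark 2.5.** Assertions i)–iii) form Theorem 2.4 of [3]. That statement also assumes that $Z$ is bounded and that $g$ is upper semicontinuous outside a Lebesgue null set. Neither assumption is needed here. The bound $h(z)\le C_2(1+|z|)$ of [3] is equivalent to ours by homogeneity.

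*Proof of Lemma 2.3.* Write $\gamma=g^{**}$, and let $\gamma(t)<c<g(t)$. By lower semicontinuity, $g>c$ on some interval $I=[t-\delta,t+\delta]$.

Suppose that $\gamma$, and hence $g$, were identically $+\infty$ on one side of $t$. Since $g$ is bounded below, a sufficiently steep line through $(t,c)$ would lie below $g$, and this would force $\gamma(t)\ge c$. So the convex function $\gamma$ is finite, hence continuous, near $t$. Reducing $\delta$, we may assume that $\gamma<c$ on $I$.

Let $\ell$ be the affine function that agrees with $\gamma$ at the endpoints of $I$. By convexity,
$$
\gamma\le\ell<c<g\ \text{ on } I,\qquad \ell\le\gamma\le g\ \text{ outside } I .
$$
Thus $\ell$ is an affine minorant of $g$, so $\ell\le\gamma$. Hence $\gamma=\ell<g$ on $I$. The set $\{\gamma<g\}$ is therefore open and $\gamma$ is locally affine on it, which proves the lemma. $\square$

## 3. Proof of the exclusion principle

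The homogeneity of $h$ is exploited through the identity
$$
h(\lambda z)+h\big((c-\lambda)z\big)=c\,h(z)\qquad\text{for }0\le\lambda\le c. \tag{3.1}
$$
We first pass from $h$ to $E$.

**Lemma 3.1.** *Assume (H1). Let $c>0$, and let $S,T:\mathbb R\to\mathbb R$ be nondecreasing with $S(t)+T(t)=ct$ for all $t$. Then, for $u\in BV(\Omega)$ and $w\in L^1(\partial\Omega)$, the functions $S(u)$ and $T(u)$ belong to $BV(\Omega)$, and*
$$
E\big(S(u),S(w)\big)+E\big(T(u),T(w)\big)\le c\,E(u,w).
$$

*Proof.* The difference quotients of $S$ and $T$ lie in $[0,c]$ and add up to $c$. In particular both maps are Lipschitz, so they commute with the trace by (B2). At a.e. point of $\Gamma$ there is thus $\lambda\in[0,c]$ with
$$
S(w)-S(u)=\lambda(w-u),\qquad T(w)-T(u)=(c-\lambda)(w-u).
$$
By (3.1), the boundary terms on the two sides are equal.

Now let $\omega\Subset\Omega$ be open, and let $u_\varepsilon$ be a standard mollification of $u$ with $\varepsilon<\operatorname{dist}(\omega,\partial\Omega)$. By the chain rule for Lipschitz maps [11, Theorem 2.1.11], at a.e. point of $\omega$ there is $\lambda\in[0,c]$ with $\nabla S(u_\varepsilon)=\lambda\nabla u_\varepsilon$ and $\nabla T(u_\varepsilon)=(c-\lambda)\nabla u_\varepsilon$. By (3.1) and Jensen's inequality,
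$$
\int_\omega h\big(\nabla S(u_\varepsilon)\big)\,dx+\int_\omega h\big(\nabla T(u_\varepsilon)\big)\,dx
=c\int_\omega h(\nabla u_\varepsilon)\,dx\le c\int_\Omega h(Du).
$$
Let $\varepsilon\to0$, using the lower semicontinuity (B3), and then let $\omega\uparrow\Omega$. This gives the inequality for the interior terms. As $h\ge C_1|\cdot|$, it also shows that $S(u),T(u)\in BV(\Omega)$. $\square$

**Proof of Theorem 2.2.** A superlinear function is not affine, so $Z\ne\mathbb R$. Set
$$
d(t):=\tfrac12\operatorname{dist}(t,\mathbb R\setminus Z).
$$
Since $Z$ is open, $d$ is positive exactly on $Z$. The maps $t\mapsto t\pm d(t)$ are nondecreasing, they add up to $2t$, and they fix $u_0$ a.e. on $\Gamma$. Moreover
$$
\gamma\big(t+d(t)\big)+\gamma\big(t-d(t)\big)=2\gamma(t)\qquad\text{for all }t,
$$
because either $d(t)=0$ or $[t-d(t),t+d(t)]\subset Z$. The source term is linear, so Lemma 3.1 with $c=2$ yields
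$$
F_\gamma\big(u+d(u)\big)+F_\gamma\big(u-d(u)\big)\le 2F_\gamma(u)\qquad\text{for all }u\in BV(\Omega).
$$
Consequently, if $u$ solves $(\mathcal P_\gamma)$, so do $u+d(u)$ and $u-d(u)$.

(a) Let $u$ be an extremal solution of $(\mathcal P_\gamma)$. Comparing its integral with those of $u\pm d(u)$ gives $\int_\Omega d(u)\,dx=0$. Thus $u\notin Z$ a.e., and
$$
F_g(u)=F_\gamma(u)=\min(\mathcal P_\gamma)\le\inf(\mathcal P_g),
$$
where the inequality holds because $\gamma\le g$. So $u$ solves $(\mathcal P_g)$, and the two minima have the same finite value $m$.

(b) Every $u\in BV(\Omega)$ satisfies $m\le F_\gamma(u)\le F_g(u)$. Hence $F_g(u)=m$ if and only if $F_\gamma(u)=m$ and $g(u)=\gamma(u)$ a.e. The last condition means that $u\notin Z$ a.e. $\square$

## Appendix A. Existence of solutions

### A.1. Background on $BV$

We use the following standard facts, for $\Omega$ bounded and Lipschitz and $h$ as in (H1).

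**(B1) Compactness** [1, Theorem 3.23]. A bounded sequence in $BV(\Omega)$ has a subsequence converging in $L^1(\Omega)$ to an element of $BV(\Omega)$.

**(B2) Traces** [1, Theorem 3.87 and Corollary 3.89]. Each $u\in BV(\Omega)$ has a trace in $L^1(\partial\Omega)$, determined for a.e. $x\in\partial\Omega$ by
$$
r^{-N}\int_{\Omega\cap B_r(x)}|u(y)-u(x)|\,dy\to0\qquad\text{as }r\to0 .
$$
In particular, the trace commutes with composition by a Lipschitz map. The extension of $u$ by zero satisfies $D(u\mathbf 1_\Omega)=Du-u\,\nu\,\mathcal H^{N-1}\llcorner\partial\Omega$ in $\mathbb R^N$.

**(B3) Lower semicontinuity** [1, Theorems 1.59 and 2.38]. Let $\mu_n$ be finite $\mathbb R^N$-valued measures on an open set $U$, converging to $\mu$ in the sense of distributions. If $\liminf_n\int_U h(\mu_n)$ is finite, then $\mu$ is a finite measure and $\int_U h(\mu)\le\liminf_n\int_U h(\mu_n)$.

### A.2. Proof of Lemma 2.1

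A constant function with value in $\operatorname{dom}g$ has finite energy. By (2.1) with $M=\|f\|_\infty+1$,
$$
F_g(u)\ge C_1|Du|(\Omega)+\|u\|_{L^1(\Omega)}-A_M|\Omega| .
$$
In view of (B1), it suffices to prove that $F_g(u)\le\liminf_nF_g(u_n)$ whenever $u_n,u\in BV(\Omega)$ and $u_n\to u$ in $L^1(\Omega)$. The source term is continuous, and Fatou's lemma handles the potential. It remains to treat $E$.

Let $\tau_k(t):=\max\{-k,\min\{t,k\}\}$. For $v\in BV(\Omega)$, consider the measure on $\mathbb R^N$
$$
\begin{aligned}
\mu_k(v)&:=D\big(\tau_k(v)\mathbf 1_\Omega\big)+\tau_k(u_0)\,\nu\,\mathcal H^{N-1}\llcorner\partial\Omega\\
&\phantom{:}=D\tau_k(v)+\big(\tau_k(u_0)-\tau_k(v)\big)\,\nu\,\mathcal H^{N-1}\llcorner\partial\Omega ,
\end{aligned}
$$
where the second line comes from (B2). The first line shows that $\mu_k(u_n)\to\mu_k(u)$ in the sense of distributions.

Given $\varepsilon>0$, outer regularity provides an open set $U\supset\Omega\cup\Gamma$ with $\mathcal H^{N-1}\big((U\cap\partial\Omega)\setminus\Gamma\big)<\varepsilon$. The second line, together with Lemma 3.1 for $S=\tau_k$ and $c=1$, gives
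$$
E\big(\tau_k(v),\tau_k(u_0)\big)\le\int_U h\big(\mu_k(v)\big)\le E(v,u_0)+2kC_2\,\varepsilon .
$$
Apply the left inequality to $u$, the right one to $u_n$, and (B3) on $U$. Letting $\varepsilon\to0$, we obtain
$$
E\big(\tau_k(u),\tau_k(u_0)\big)\le\liminf_n E(u_n,u_0).
$$
Finally let $k\to\infty$, using (B3) in $\Omega$ and Fatou's lemma on $\Gamma$. This yields $E(u,u_0)\le\liminf_nE(u_n,u_0)$. $\square$
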